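# The Bernstein Copula and the Number of Values Needed to Recover a Multivariate Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many values of a $k$ dimensional copula are needed to construct a uniformly close Bernstein copula. We fix $k\ge2$, observe values exactly, and allow the evaluation points to be chosen adaptively and at random. The smallest worst case error attainable from $N$ values is then $(\log N)^k/N$, up to powers of $\log\log N$. No smoothness is assumed. The upper bound is attained, with probability at least $1-1/N$, by a Bernstein copula that is an average of $N$ products of univariate polynomials. The lower bound holds for every method. With points chosen in advance, the best order is $N^{-1/k}$. Only evaluations of the copula are counted, not other computations.

## 1 Introduction

Many models of dependence give a copula that can be evaluated but is awkward to integrate against. Sancetta and Satchell (2004) propose replacing it by its Bernstein polynomial. This is again a copula, and it turns quantities such as Spearman's rho and expected utility into sums of products of univariate integrals.

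The representation of order $m$ reads $N=(m+1)^k$ values of the copula. When the partial derivatives are Lipschitz, their Theorem 4 gives an error of order $1/m$, that is $N^{-1/k}$.[1] For an arbitrary copula the guarantee is $N^{-1/(2k)}$; see Segers et al. (2017). Sancetta and Satchell regard the slow convergence as the price of preserving shape. We ask how far it can be improved when the cost is the number of values read.

It is known that adaptive search removes the dimension from the power of $N$. Castiglioni et al. (2026) show this for noisy one bit answers, with a logarithmic factor whose exponent is $O(k)$. With exact values, range trees of the kind used by Wei and Yi (2018) lead to the error $(\log N)^{2k-2}/N$; see Section 4.1. The exponent $2k-2$ also occurs in the bracketing bound of Gao (2013), and in sparse grid interpolation of copulae with bounded density (Smolyak, 1963). For the related mixed Hölder–Zygmund classes, sparse grids were recently proved optimal among deterministic methods (arXiv:2612.39499).

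We show that the right exponent is $k$ once randomization is allowed. To our knowledge, no exponent below $2k-2$ was previously available for this problem, so the upper bound is an improvement for every $k\ge3$. The lower bound shows that no method can reduce the exponent further.

Our procedure combines two multiplicative updates. One fits a working distribution to observed box probabilities, with relative entropy as a potential, as in Csiszár (1975) and Hardt and Rothblum (2010). The other steers the sampling towards points where the fit is poor, using importance weights as in Auer et al. (2002). A Horvitz–Thompson correction then removes most of the remaining error.

The lower bound rests on a metric entropy estimate. Estimates of this type belong to the small ball problem; see Blei et al. (2007), Wei and Yi (2018) for $k=2$, and the recent advances of Bilyk et al. (2026) and Malykhin and Temlyakov (2026). We claim no novelty for that estimate, but prove it in the form we need.

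The paper is arranged as follows. Section 2 defines the problem and states the rates. Section 3 applies them to portfolio choice. The procedure and its analysis are in Section 4, and Section 5 lists what remains open. The lower bounds and auxiliary results are proved in the Appendices.

## 2 The Recovery Problem

A copula $C$ is a distribution function on $[0,1]^k$ with uniform margins. It is increasing in each argument and satisfies $|C(u)-C(v)|\le\sum_j|u_j-v_j|$. Its Bernstein copula of order $m$ is

$$B_mC(u)=\sum_{v_1=0}^m\cdots\sum_{v_k=0}^m C\Big(\frac{v_1}m,\dots,\frac{v_k}m\Big)\prod_{j=1}^k\binom m{v_j}u_j^{v_j}(1-u_j)^{m-v_j}.$$

This is a copula, and

$$\|B_mC-C\|_\infty\le \frac{k}{2\sqrt m};\tag{1}$$

see Segers et al. (2017, Proposition 2.3 and Lemma 3.2).

Throughout, $k\ge2$ is fixed. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, as do the positive constants $c,c_1$. A *box* is a product of intervals $(a,b]$, and $(0,u]=\prod_j(0,u_j]$.

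**Definition 1.** *A method with $N$ values evaluates $C$ exactly at no more than $N$ points and returns a function $\hat C$. Each point, and the output, may depend on the values already seen and on a random seed whose law does not depend on $C$. The method is nonadaptive if the points depend only on the seed. We write $e_k(N)$ for the infimum of those $\varepsilon$ for which some method satisfies*

$$\Pr\big(\|\hat C-C\|_\infty\le\varepsilon\big)\ge2/3\quad\text{for every copula } C.$$

### 2.1 Permutation Copulae and their Bernstein Representation

Take $k$ permutations $(r_{ij})_{i\le M}$, $j=1,\dots,k$, of $\{1,\dots,M\}$. Spread mass $1/M$ uniformly on each of the $M$ cubes $\prod_j((r_{ij}-1)/M,\,r_{ij}/M]$. We call the result a *permutation copula of size $M$*. It is an average of $M$ product distributions, so its Bernstein copula is an average of $M$ products of univariate polynomial distribution functions.

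**Lemma 1.** *For every copula $C$ and every $M\ge2$, some permutation copula $P$ of size $M$ satisfies $\|P-C\|_\infty\lesssim(\log M)^{k-1/2}/M$.*

**Proof.** See Appendix B. ■

### 2.2 Rates of Recovery

The following is our main result.

**Theorem 1.** *For fixed $k\ge2$ and all sufficiently large $N$,*

$$\frac{(\log N)^k}{N(\log\log N)^3}\ \lesssim\ e_k(N)\ \lesssim\ \frac{(\log N)^k(\log\log N)^{k+1}}{N}.$$

*The upper bound is attained, for every copula with probability at least $1-1/N$, by a method whose output is always $B_{N^2}P$ for some permutation copula $P$ of size $N$.*

**Proof.** See Section 4.3 for the upper bound and Appendix B for the lower bound. ■

The lower bound places no restriction on the output. Insisting on a Bernstein copula therefore costs at most a power of $\log\log N$. Fixing the points in advance costs much more.

**Theorem 2.** *If Definition 1 is restricted to nonadaptive methods, the smallest error is of exact order $N^{-1/k}$.*

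**Proof.** See Appendix B. ■

## 3 An Example

Consider the investor of Sancetta and Satchell, with negative exponential utility, now holding $k$ assets. Suppose the returns $z_j$ have known margins $F_j$ and satisfy $|z_j|\le1$.[2] For weights $w$ and risk aversion $\gamma>0$, expected utility is

$$-\int\prod_j\varphi_j(u_j)\,dC(u),\qquad \varphi_j=\exp\{-\gamma w_jF_j^{-1}\}.$$

Each $\varphi_j$ is monotone and bounded by $e^{\gamma|w_j|}$. Hence, almost everywhere, it is a mixture of indicators of intervals $[0,t]$ against a signed measure of total variation at most $2e^{\gamma|w_j|}$.

It follows that if $\|\hat C-C\|_\infty\le\varepsilon$, replacing $C$ by $\hat C$ changes expected utility by at most $2^ke^{\gamma}\varepsilon$. This holds simultaneously for all $\gamma$ and all $w$ with $\sum_j|w_j|\le1$. Every pairwise Spearman's rho changes by at most $12\varepsilon$. For the output of Theorem 1, expected utility is an average of $N$ products of univariate integrals, whereas the grid representation needs about $\varepsilon^{-k}$ terms to guarantee accuracy $\varepsilon$ even for smooth copulae.

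## 4 A Recovery Procedure

Fix an integer $n\ge2$ and put

$$\tau=2^{-n},\qquad s=(n+1)^{k-1},\qquad U=\{\tau,2\tau,\dots,1\}^k.$$

Let $\mu$ be the measure that has the same mass as $C$ on each grid cube of side $\tau$, and is uniform inside each cube. It has uniform margins and density at most $\tau^{1-k}$, and $\mu((0,u])=C(u)$ for $u\in U$.

The distribution function of $\mu$ is the multilinear interpolant of $C$ on the grid. So the $\mu$-mass of any box can be found from at most $4^k$ values of $C$. We call this one *measurement*.

### 4.1 The Deterministic Stage

We first reduce the problem to boxes of small mass. The construction is a range tree in which every node inherits its cut points from its parent, as in fractional cascading (Chazelle and Guibas, 1986; Wei and Yi, 2018).

**Lemma 2.** *With at most $6ks2^n$ measurements, one can find a family $\mathcal Z$ of boxes, called cells, together with their masses, such that*

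$$0<\mu(Z)\le\tau\quad(Z\in\mathcal Z),\qquad\sum_{Z\in\mathcal Z}\mu(Z)\le s.$$

*The same measurements determine, for each $u\in U$, a number $a(u)$ and a family $\mathcal Z(u)\subset\mathcal Z$ of at most $s$ cells with*

$$C(u)=a(u)+\sum_{Z\in\mathcal Z(u)}\mu\big(Z\cap(0,u]\big).\tag{2}$$

**Proof.** See Appendix B. ■

Dropping the sum in (2) costs at most $s\tau$. This gives the deterministic rate $(\log N)^{2k-2}/N$ mentioned in the Introduction. We now estimate that sum to within roughly $n\tau$, at little extra cost.

### 4.2 The Random Stage

Put

$$L=\lceil\log_2s\rceil,\qquad S=s(L+1)^k,\qquad T=s2^n.$$

There are $T$ rounds. At the start of round $t$ we hold a probability measure $\lambda_t$ with a density, such that $\mu\ll\lambda_t$. We also hold a probability vector $y_t$ on $U$. Initially $\lambda_1$ is Lebesgue measure and $y_1$ is uniform. A round has four steps.

**(1) Subdivide the cells.** On each cell $Z$, consider the predicted measure $\mu(Z)\lambda_t(\,\cdot\mid Z)$. Cut each side of $Z$ into $2^L$ intervals so that each resulting slab has predicted mass $2^{-L}\mu(Z)$. Group these intervals into dyadic blocks of $1,2,\dots,2^L$ consecutive intervals.

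A *piece* is a product of one block from each side. There are $(L+1)^k$ types of pieces, according to the block sizes, and the pieces of one type partition $Z$. Pieces of different cells are regarded as distinct. Writing $\nu_t(R)$ for the predicted mass of a piece $R$, we have

$$\sum_R\mu(R)=\sum_R\nu_t(R)\le S.\tag{3}$$

For $u\in U$ and $Z\in\mathcal Z(u)$, round the upper corner of $Z\cap(0,u]$ down to the cut points. The rounded box is a disjoint union of at most $L^k$ pieces. The rest of $Z\cap(0,u]$ is covered by at most $k$ slabs, which are also pieces.

Collecting over $Z\in\mathcal Z(u)$, let $\mathcal D_t(u)$ be the pieces of the first kind and $\mathcal S_t(u)$ the slabs. Their union $\mathcal E_t(u)$ has at most $s(L^k+k)\le S$ members. By (2) and $2^L\ge s$,

$$0\le C(u)-a(u)-\sum_{R\in\mathcal D_t(u)}\mu(R)\le\sum_{R\in\mathcal S_t(u)}\mu(R),\qquad\sum_{R\in\mathcal S_t(u)}\nu_t(R)\le k\tau.\tag{4}$$

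This step needs no measurement.

**(2) Draw a piece.** Define

$$y_t(R)=\sum_{u:\,R\in\mathcal E_t(u)}y_t(u),\qquad r_t(R)=\mu(R)+\nu_t(R)+y_t(R).$$

Since $\sum_Ry_t(R)\le S$, (3) gives $\sum_Rr_t(R)\le3S$. Draw $R_t=R$ with probability $r_t(R)/(3S)$ and measure $\mu(R_t)$. With the remaining probability draw nothing; the round then makes no update, and all quantities involving $R_t$ are taken to be zero.

This draw can be made although $\mu$ is unknown. First select one of the three terms of $r_t$, each with probability $1/3$. The second and third terms are known. For the first, choose each pair of a cell $Z$ and a type with probability $\mu(Z)/S$. Then halve $Z$ repeatedly along the dyadic blocks, measuring one half and choosing between the halves in proportion to their masses, until a piece of that type is reached. A round thus takes at most $kL+1$ measurements.

**(3) Record the discrepancy.** With the convention $0/0=0$, put

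$$\Delta_t(R)=\mu(R)-\nu_t(R),\qquad h_t(R)=\frac{\Delta_t(R)^2}{\mu(R)+\nu_t(R)},$$

and, for every $u\in U$,

$$\zeta_t(u)=I\{R_t\in\mathcal D_t(u)\}\frac{\Delta_t(R_t)}{r_t(R_t)},\qquad x_t(u)=I\{R_t\in\mathcal E_t(u)\}\frac{h_t(R_t)}{r_t(R_t)}.$$

Notice that

$$\zeta_t(u)^2\le x_t(u)\le1.\tag{5}$$

**(4) Update.** Take $y_{t+1}(u)$ proportional to $y_t(u)(1+x_t(u))$.

Let $Z$ be the cell of $R_t$, and put $p=\mu(R_t)/\mu(Z)$ and $q=\nu_t(R_t)/\mu(Z)$. Obtain $\lambda_{t+1}$ by multiplying $\lambda_t$ by $p/q$ on $R_t$ and by $(1-p)/(1-q)$ on $Z\setminus R_t$. If $q\in\{0,1\}$, then $p=q$ because $\mu\ll\lambda_t$, and we leave $\lambda_t$ unchanged. The update preserves both the total mass and the relation $\mu\ll\lambda_t$.

After the last round we set

$$\hat F(u)=a(u)+\frac1T\sum_{t=1}^T\Big\{\sum_{R\in\mathcal D_t(u)}\nu_t(R)+3S\,\zeta_t(u)\Big\},\qquad u\in U.$$

**Theorem 3.** *The two stages use $O(Ls2^n)$ values of $C$. For every copula $C$, with probability at least $1-4^{-n}$,*

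$$\max_{u\in U}|\hat F(u)-C(u)|\le129\,k\,n(L+1)^k2^{-n}.$$

### 4.3 Proof of the Theorem

**Notation.** *We write $K(\mu\|\lambda)=\int\log(d\mu/d\lambda)\,d\mu$ for relative entropy, and $E_t$ for expectation given the rounds before $t$.*

**Proof of Theorem 3.** The number of values follows from Lemma 2 and step (2).

We first bound the total observed discrepancy. The update of $\lambda_t$ gives

$$K(\mu\|\lambda_t)-K(\mu\|\lambda_{t+1})=\mu(Z)\Big[p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\Big]\ge\mu(Z)(\sqrt p-\sqrt q)^2\ge\frac{h_t(R_t)}2.$$

The first inequality is the usual bound of relative entropy from below by squared Hellinger distance. The second uses $(\sqrt p+\sqrt q)^2\le2(p+q)$. Relative entropy is nonnegative, and $K(\mu\|\lambda_1)\le(k-1)n\log2$ by the bound on the density of $\mu$. Hence, on every run,

$$\sum_th_t(R_t)\le2kn\log2.\tag{6}$$

Next, the normalizing constant in the update of $y_t$ is

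$$1+\sum_uy_t(u)x_t(u)=1+\frac{y_t(R_t)}{r_t(R_t)}h_t(R_t)\le e^{h_t(R_t)}.$$

Using $1+x\ge2^x$ on $[0,1]$, together with (6) and $|U|=2^{kn}$, we get

$$1\ge y_{T+1}(u)\ge2^{-kn}\,2^{\sum_tx_t(u)}\,2^{-2kn}.$$

So, on every run and for every $u\in U$,

$$\sum_tx_t(u)\le3kn.\tag{7}$$

Now fix $u$ and drop it from the notation. By step (2),

$$v_t\equiv E_tx_t=\frac1{3S}\sum_{R\in\mathcal E_t}h_t(R),\qquad m_t\equiv E_t\zeta_t=\frac1{3S}\sum_{R\in\mathcal D_t}\Delta_t(R).$$

We have $e^{-x}\le1-x/2$ on $[0,1]$ and $e^z\le1+z+z^2$ on $[-1,1]$. With (5), these give

$$E_te^{-x_t}\le e^{-v_t/2},\qquad E_te^{\pm\zeta_t}\le e^{\pm m_t+v_t}.$$

Therefore each of the three variables

$$\exp\sum_t\Big(\frac{v_t}2-x_t\Big),\qquad\exp\sum_t\big(\pm(\zeta_t-m_t)-v_t\big)$$

has expectation at most one. By Markov's inequality, all three are at most $e^{2kn}$ for all $u\in U$, except on an event of probability at most $3\cdot2^{kn}e^{-2kn}\le4^{-n}$. Outside that event, (7) yields

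$$\sum_tv_t\le10kn,\qquad\Big|\sum_t(\zeta_t-m_t)\Big|\le12kn.\tag{8}$$

It remains to control the slabs. If $\mu(R)>3\nu_t(R)$, then $h_t(R)\ge\mu(R)/3$. So in all cases $\mu(R)\le3\nu_t(R)+3h_t(R)$, and (4) gives

$$\sum_{R\in\mathcal S_t}\mu(R)\le3k\tau+9Sv_t.$$

Also, $\sum_{\mathcal D_t}\nu_t(R)+3Sm_t=\sum_{\mathcal D_t}\mu(R)$. Combining these facts with (4) and (8),

$$|\hat F(u)-C(u)|\le\frac{3S}T\Big|\sum_t(\zeta_t-m_t)\Big|+3k\tau+\frac{9S}T\sum_tv_t\le\frac{126\,knS}T+3k\tau.$$

Since $S/T=(L+1)^k\tau$, the result follows. ■

**Proof of the upper bound in Theorem 1.** Take the largest $n$ for which the bound on the number of values in Theorem 3 is at most $N$. Then

$$2^n\asymp\frac N{(\log N)^{k-1}\log\log N},$$

and $4^{-n}\le1/N$ for large $N$. The error bound $\varepsilon$ of Theorem 3 is of order $(\log N)^k(\log\log N)^{k+1}/N$.

Among the finitely many permutation copulae of size $N$, choose $P$ to minimize $\max_U|P-\hat F|$. This needs no further values. On the event of Theorem 3, Lemma 1 gives

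$$\max_U|P-C|\le2\varepsilon+O\big((\log N)^{k-1/2}/N\big).$$

Passing from $U$ to the whole cube adds at most $k\tau$. By (1), passing from $P$ to $B_{N^2}P$ adds at most $k/(2N)$. All the extra terms are $O(\varepsilon)$. ■

The reason for the gain can be seen in (7). The entropy bound (6) only says that the prediction is good on average. The weights $y_t$ turn it into a bound at every point $u$, at the additive price $\log|U|$, which is of the same order. The $s$ unresolved terms in (2) then contribute an error of about $n\tau$ instead of $s\tau$.

## 5 Conclusion and Some Further Extensions

For fixed $k\ge2$, the best uniform error obtainable from $N$ exact values of a copula is $N^{-1}(\log N)^{k+o(1)}$, and a Bernstein copula attains it. For $k=2$, the deterministic stage already gives $(\log N)^2/N$.

We have not determined the power of $\log\log N$, nor the best deterministic rate for $k\ge3$. Our constants grow with $k$, and the final choice of $P$ is by exhaustive search, so we make no claim about running time. The polynomial has few product terms, but its order $N^2$ is large. It would be of interest to know how much the order can be reduced, and how much noise in the values the procedure tolerates.

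## Notes

1. Theorem numbers refer to the preprint version of Sancetta and Satchell (2004).

2. The returns in their simulation are unbounded. The estimate in Section 3 applies to them only after truncation.

## A Construction of a Separated Family of Copulae

**Lemma 3.** *For every sufficiently large integer $\ell$, there are at least $\exp(c\,\ell^{k-1}2^\ell)$ copulae at mutual uniform distances at least $c\,\ell2^{-\ell}/(\log\ell)^2$.*

**Proof.** We exponentiate Gaussian trigonometric polynomials, as in the multiplicative chaos of Kahane (1985). Identify the cube with the torus and write $e(t)=\exp(2\pi it)$.

*Step 1: a kernel bound.* For $\sigma\in\mathbb N_0^k$, let

$$\Gamma_\sigma=\{\xi\in\mathbb Z^k:\ 2^{\sigma_j}\le|\xi_j|<2^{\sigma_j+1}\ \text{for all } j\}.$$

Let $\Gamma^l$ be the union of the $\Gamma_\sigma$ with $\sum_j\sigma_j=l$. Then $|\Gamma^l|\asymp(l+1)^{k-1}2^l$, and $2^l\le\prod_j|\xi_j|<2^{l+k}$ on $\Gamma^l$.

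For almost every $z$, define integers $a_j\ge0$ by $2^{-a_j-2}<\operatorname{dist}(z_j,\mathbb Z)\le2^{-a_j-1}$, and put $\alpha(z)=\sum_ja_j$. The set $\{\alpha=l\}$ has measure $O((l+1)^{k-1}2^{-l})$. We claim that

$$2^{-l}\Big|\sum_{\xi\in\Gamma^l}e(\xi\cdot z)\Big|\lesssim\omega(\alpha(z)-l),\qquad\omega(m)\equiv(1+|m|)^{k-1}\min(1,2^m).\tag{9}$$

Summing geometric series, the block $\Gamma_\sigma$ contributes at most $4^k2^{-r}$ to the left side, where $r=\sum_j(\sigma_j-a_j)_+$. With $m=\alpha(z)-l$, we have $r\ge\max(0,-m)$ and $|\sigma_j-a_j|\le r+|m|$ for all $j$. So at most $(2r+2|m|+1)^{k-1}$ blocks share a given $r$. Summing over $r$ proves (9).

*Step 2: Gaussian polynomials are close to densities.* Put

$$D=|\Gamma^\ell|,\qquad q=\lceil2\log_2\ell\rceil,\qquad\beta^2=b\ell/q^2,\qquad\theta^2=\beta^22^{-\ell},\qquad\kappa=2^{-k-4},$$

where $b\in(0,1)$ is a small constant depending only on $k$. In this step, implied constants do not depend on $b$. For real square integrable functions define

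$$\langle f,f'\rangle_*=\sum_{l\ge\ell-q}\ \sum_{\xi\in\Gamma^l}\frac{\hat f(\xi)\overline{\hat f'(\xi)}}{\prod_j|\xi_j|},$$

with seminorm $\|\cdot\|_*$. Let $V$ be the $D$ dimensional space of real trigonometric polynomials with spectrum in $\Gamma^\ell$. On $V$,

$$2^{-k/2}\theta\|g\|_2\le\|\beta g\|_*\le\theta\|g\|_2.\tag{10}$$

Let $\sqrt D\,g$ be a standard Gaussian vector of $(V,\|\cdot\|_2)$. Then $g$ is a stationary field of variance one, with covariance $\rho(z)=D^{-1}\sum_{\xi\in\Gamma^\ell}e(\xi\cdot z)$. Write $m=\alpha(z)-\ell$. By (9), $|\rho|\lesssim\omega(m)/\ell^{k-1}$. Since also $|\rho|\le1$, we have $|\rho|\lesssim(1+|m|)/\ell$. Hence, for small $b$,

$$e^{\beta^2|\rho|}\le2^{(1+|m|)/2}.$$

Set $f_0=\exp(\beta g-\beta^2/2)$ and $Y=f_0-1-\beta g$. The field $Y$ is centred and stationary, with covariance

$$H=e^{\beta^2\rho}-1-\beta^2\rho,\qquad0\le H\le\beta^4\rho^2e^{\beta^2|\rho|}.$$

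Thus $E|\hat Y(\xi)|^2=\hat H(\xi)$. Apply (9) at each level $l\ge\ell-q$, and use $\sum_{m'\le m+q}\omega(m')\lesssim q^k(1+|m|)^k$. This gives

$$\begin{aligned}E\|Y\|_*^2&\lesssim\int H(z)\sum_{l\ge\ell-q}\omega(\alpha(z)-l)\,dz\\&\lesssim\frac{q^k\beta^4}{\ell^{2k-2}}\sum_{m\ge-\ell}(1+|m|)^k\,\omega(m)^2\,2^{|m|/2}\,(\ell+m+1)^{k-1}2^{-\ell-m}\\&\lesssim\frac{q^k\beta^42^{-\ell}}{\ell^{k-1}}=b\,(q/\ell)^{k-2}\theta^2\le b\theta^2.\end{aligned}$$

The series converges because, apart from polynomial factors, its terms decay like $2^{-|m|/2}$ in both directions.

Let

$$\mathcal K=\Big\{f\ge0:\ \int f=4,\ \|f\|_2\le2^\ell\Big\},\qquad d(g)=\inf_{f\in\mathcal K}\|f-\beta g\|_*.$$

We have $E\int f_0=1$ and $E\|f_0\|_2^2=e^{\beta^2}$. Fix $b$ small enough. By Markov's inequality, with probability at least $1/2$,

$$\int f_0\le4,\qquad\|f_0\|_2^2\le8e^{\beta^2},\qquad\|Y\|_*\le\kappa\theta/2.$$

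On this event, and for large $\ell$, the function $f_0+4-\int f_0$ lies in $\mathcal K$. So the median of $d(g)$ is at most $\kappa\theta/2$. By (10), $d$ is $\theta$-Lipschitz on $V$. Gaussian concentration about the median (Ledoux, 2001) therefore gives

$$\Pr\big(d(g)\ge\kappa\theta\big)\le e^{-\kappa^2D/8}.\tag{11}$$

*Step 3: separation of distribution functions.* Let $J$ be the Fourier multiplier $\prod_j(-i\operatorname{sgn}\xi_j)$. It maps real functions to real functions, is orthogonal on $V$, and preserves $\|\cdot\|_*$.

Take $\lfloor e^{cD}\rfloor$ independent copies $g_p$ of $g$. For $p\ne p'$, the field $J(g_p-g_{p'})/\sqrt2$ has the law of $g$. Also, $1\le\|g_p-g_{p'}\|_2\le2$ except with probability exponentially small in $D$, by the chi-squared tail bound. For small $c$, (11) and a union bound give a realization in which all these norm bounds hold, and there are $f_p,f_{pp'}\in\mathcal K$ with

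$$\|f_p-\beta g_p\|_*\le\kappa\theta,\qquad\big\|f_{pp'}-\beta J(g_p-g_{p'})/\sqrt2\big\|_*\le\kappa\theta.$$

By (10) and the Cauchy–Schwarz inequality,

$$\langle J(f_p-f_{p'}),f_{pp'}\rangle_*\ge\Big(\frac{2^{-k}}{\sqrt2}-5\kappa\Big)\theta^2\ge2^{-k-2}\theta^2.\tag{12}$$

There are $O(D/\ell^2)$ frequencies in the sets $\Gamma^l$ with $l<\ell-q$. Classify the $f_p$ by their Fourier coefficients at these frequencies, rounded to precision $8^{-\ell}$. There are $e^{O(D/\ell)}$ classes, and we keep the largest. Within it, including the low frequencies in (12) changes the left side by $O(D8^{-\ell})=o(\theta^2)$.

The periodic function $\psi(t)=\pi(1-2t)$, $0<t<1$, has mean zero and Fourier coefficients $1/(i\xi)$. So, by Parseval's identity,

$$\iint f_{pp'}(x)\prod_j\psi(x_j-y_j)\,(f_p-f_{p'})(y)\,dy\,dx\ge2^{-k-3}\theta^2.$$

Let $F_p$ be the distribution function of $f_p/4$. As a function of $y_j$, each factor $\psi(x_j-y_j)$ is almost everywhere a mixture of indicators of intervals $[0,t]$, against a signed measure of total variation at most $5\pi$. The double integral is therefore at most $16(5\pi)^k\|F_p-F_{p'}\|_\infty$. Hence

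$$\|F_p-F_{p'}\|_\infty\ge c_1\theta^2.$$

*Step 4: passage to copulae.* Put $\eta=c_1\theta^2/(4k)$. Since $\|f_p\|_2\le2^\ell$, every margin of $F_p$ increases by at most $2^{-\ell}\le\eta$ over an interval of length $2^{-4\ell}$.

Record each margin at the multiples of $2^{-4\ell}$, rounded down to multiples of $\eta$. By monotonicity, a record is determined by the positions of at most $1/\eta$ steps. So the number of records is

$$e^{O(\ell/\eta)}=e^{O(q^22^\ell)}=e^{o(D)}.$$

Keep the largest class with common records. Within it, corresponding margins differ by at most $2\eta$. By Sklar's theorem and the Lipschitz property of copulae, the copulae of these $F_p$ are at mutual distances at least $c_1\theta^2-2k\eta=c_1\theta^2/2$. At least $e^{cD/2}$ of them remain. Since $D\asymp\ell^{k-1}2^\ell$ and $\theta^2\asymp\ell2^{-\ell}/(\log\ell)^2$, the lemma follows. ■

## B Proofs

**Proof of Lemma 1.** Aistleitner et al. (2018) prove that, for every Borel probability measure on $[0,1]^k$ and every $M\ge2$, there are $M$ points whose empirical distribution function $F_M$ is uniformly within $\eta=O((\log M)^{k-1/2}/M)$ of the distribution function of the measure. Apply this to $C$.

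Rank the points in each coordinate, breaking ties arbitrarily, and let $P$ be the permutation copula of the ranks. Since the margins of $C$ are uniform, a coordinate of rank $r$ lies in $[r/M-\eta,\,(r-1)/M+\eta]$. Each point is therefore within $\eta$, in every coordinate, of every point of its cube. Hence

$$F_M(u-\eta\mathbf 1)\le P(u)\le F_M(u+\eta\mathbf 1),$$

and $\|P-C\|_\infty\le(k+1)\eta$. ■

**Proof of Lemma 2.** A *node* is a product $Q=I_1\times\dots\times I_{k-1}$ of dyadic intervals of length at least $\tau$. The root is $(0,1]^{k-1}$. The parent of any other node is obtained by replacing its last side different from $(0,1]$ by the dyadic interval twice as long that contains it. A node has at most $2(k-1)$ children. There are $s$ possible vectors of side lengths, and nodes with the same vector are disjoint.

Each visited node $Q$ receives a *list*, which is a partition of $(0,1]$ into intervals $I$ with $\mu(Q\times I)\le\tau$. The root receives the $2^n$ intervals of length $\tau$; these qualify because the last margin is uniform.

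If the list of a visited node has at least two intervals, we visit each child $Q'$. We measure $\mu(Q'\times I)$ for all $I$ in the parent's list. We then merge adjacent intervals for as long as a merged box of mass at most $\tau$ can be formed. A visited node whose list is a single interval is *terminal*, and its children are not visited.

The cells are the boxes $Q\times I$ of positive mass, with $Q$ visited and $I$ in its list. Their total mass is at most $s$. After merging, any two adjacent intervals carry total mass greater than $\tau$. So a list with at least two intervals has at most $3\mu(Q\times(0,1])/\tau$ of them, and this also holds at the root. The number of measurements is therefore at most $2(k-1)\cdot3s/\tau$.

Fix $u\in U$. For $j<k$, write $(0,u_j]$ as a disjoint union of at most $n$ dyadic intervals. The products of these intervals form a family $\mathcal Q$ of at most $s$ disjoint nodes. Replace each unvisited member of $\mathcal Q$ by its terminal ancestor, and remove repetitions. We claim that the resulting family $\mathcal Q'$ is still disjoint.

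A member $I_1\times\dots\times I_{k-1}$ of $\mathcal Q$ and its ancestors are exactly the nodes

$$I_1\times\dots\times I_{j-1}\times\tilde I\times(0,1]^{k-1-j},\qquad\tilde I\supseteq I_j\ \text{dyadic}.$$

Suppose two such nodes intersect. Let them have indices $j\le j'$ and come from members with sides $I_i$ and $I_i'$. Then $I_i=I'_i$ for $i<j$. If $j=j'$, their $j$th sides are nested. If $j<j'$, then $\tilde I$ meets $I'_j$. It cannot be strictly contained in $I_j'$, since $I_j\subseteq\tilde I$ and $I_j$, $I'_j$ are equal or disjoint. So $\tilde I\supseteq I_j'$. In both cases the nodes coincide or one is an ancestor of the other.

Now suppose that one member of $\mathcal Q'$ is a proper ancestor of another. It has a visited descendant, so it is not terminal, and thus belongs to $\mathcal Q$. But it then strictly contains a member of $\mathcal Q$, which is impossible. This proves the claim.

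Consequently,

$$C(u)=\sum_{Q\in\mathcal Q'}\ \sum_{I\text{ in the list of }Q}\mu\big((Q\times I)\cap(0,u]\big).$$

For each $Q$, at most one of the boxes $Q\times I$ is neither contained in $(0,u]$ nor disjoint from it. Indeed, either $Q\in\mathcal Q$ and only the last coordinate matters, or the list of $Q$ is a single interval. Let $\mathcal Z(u)$ consist of the exceptional boxes of positive mass, and let $a(u)$ be the total mass of the boxes contained in $(0,u]$. This gives (2). ■

**Proof of the lower bound in Theorem 1.** Take the family of Lemma 3. Write $D=\ell^{k-1}2^\ell$, and let $\delta\asymp\ell2^{-\ell}/(\log\ell)^2$ be the separation. An exact value may carry arbitrarily many bits, so we first modify the family to prevent this.

By Lemma 1, replace each member by a permutation copula of size $M=\ell^k2^\ell$. Each moves by $O(\ell^{-1/2}2^{-\ell})=o(\delta)$, so the mutual distances remain at least $\delta/2$.

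Classify these copulae according to a nearest permutation copula of size $M'=\lfloor2^\ell/\ell\rfloor$. There are at most $(M')^{kM'}=e^{O(2^\ell)}=e^{o(D)}$ classes. Hence some class $\mathcal F$ has at least $e^{cD}$ members, after decreasing $c$. By Lemma 1, its diameter is $O(\ell^{k+1/2}2^{-\ell})$.

At a point of the grid of mesh $1/M$, the members of $\mathcal F$ take values that are multiples of $1/M$. So they take only $O(\ell^{2k+1})$ distinct values there. The value at any other point is determined by $2^k$ such grid values. Thus, within $\mathcal F$, an evaluation at any point has at most $\ell^A$ possible answers, where $A$ depends only on $k$.

Suppose that a method with $N$ values has error at most $\delta/5$ with probability at least $2/3$ for every copula. By averaging, some fixed seed succeeds on at least two thirds of $\mathcal F$. With that seed, the method has at most $\ell^{AN}$ different outputs on $\mathcal F$. Each output is within $\delta/5$ of at most one member. Therefore

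$$\ell^{AN}\ge\tfrac23e^{cD},\qquad\text{so}\qquad N\ge c_1\,\ell^{k-1}2^\ell/\log\ell.$$

Given a large $N$, choose the smallest large $\ell$ for which the last inequality fails. Then $\ell\asymp\log N$ and $2^\ell\asymp N\log\log N/(\log N)^{k-1}$, so

$$e_k(N)\ge\frac\delta5\asymp\frac{(\log N)^k}{N(\log\log N)^3}.\qquad■$$

**Proof of Theorem 2.** Multilinear interpolation on the grid of mesh $1/m$ uses at most $m^k$ values and has error at most $k/m$. This proves the upper bound.

For the lower bound, let $M=\lceil(4N)^{1/k}\rceil$ and consider the $M^k$ open grid cubes of side $1/M$. One of them contains an evaluation point with probability at most $1/4$. Choose a permutation copula of size $M$ that charges this cube. On the cube, multiply its density by $1\pm\prod_j\chi_j(u_j)$, where $\chi_j$ equals $1$ on the first half of the $j$th side and $-1$ on the second half.

Since $k\ge2$, both choices of sign give copulae. They agree outside the open cube and differ by $2^{1-k}/M$ at its centre. Suppose a method had error less than $2^{-k}/M$ with probability at least $2/3$ for each of them. Then, with probability at least $1/3-1/4>0$, it would succeed for both while evaluating no point of the cube. Its two outputs would then be identical, which is a contradiction. ■
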